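# Framed by the Defense: Tight Bounds on Data Reconstruction Under Byzantine-Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), averaging hides each client among its peers, while robust aggregation protects the model from malicious clients. Yue et al. observed experimentally that robust aggregation can help a malicious client reconstruct the data of its peers. We prove that this effect is unavoidable for aggregation rules with dimension-free robustness, and we determine its size.

Consider $n$ benign clients that repeatedly submit Gaussian updates, and attackers who already know a fraction $\rho^2$ of the variance of each update. Averaging reveals a $1/n$ fraction of the remainder, whatever the attackers send. We give one nonadaptive attack that recovers an $\Omega(\rho^2/K^2)$ fraction from *every* memoryless rule whose spectral robustness coefficient is $K$ times the optimal order. The attack uses $O(K/\rho^2)$ identities and $n$ rounds. It succeeds even against a trusted server with secret randomness and unlimited computation. We also construct a polynomial-time rule that, in high dimension, limits every adaptive attack to $O(1/n+\rho^2/K^2)$.

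Thus, for constant $\rho$ and a constant fraction of attackers, order-optimal robustness exposes a constant fraction of the average client's private update. Restoring the privacy of averaging costs a factor $\Theta(\sqrt n)$ in the robustness coefficient.

## 1. Introduction

Federated learning (FL) trains a shared model from updates that clients compute on their own data [1]. The server aggregates these updates and broadcasts the result. When the server is trusted, a client can learn about its peers only through the broadcasts.

With plain averaging, this channel is narrow. A client can subtract its own contribution, but what remains is the sum of the other updates. Sending a different message reveals nothing further about those updates. However, one Byzantine client can move an average arbitrarily far. Robust rules prevent this by letting the treatment of each update depend on the others. This dependence also gives an attacker some control over how its peers are treated.

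Yue, Jin, Wong, and Dai [2] introduced the *maliciously curious client*, which poisons its updates in order to reconstruct data. Their Conjecture C-3 predicts that robust aggregation can make reconstruction easier, and their experiments support it for several defenses. Their theorem bounds the reconstruction error in terms of its initial value and an assumed Lipschitz constant. It does not involve robust aggregation. This leaves a basic question open: is the extra leakage a flaw of particular defenses, or a consequence of robustness itself?

We answer this question in a Gaussian model of heterogeneous clients. The contributions are as follows.

- **A universal attack.** The attacker surrounds a benign client with look-alike updates. We prove that every sufficiently accurate rule must then suppress that client's influence, and that the resulting changes in the aggregate reveal private updates (Theorem 1). The proof assumes no filtering structure, symmetry, or continuity.
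- **A matching defense.** We construct a robust rule whose leakage matches the lower bound up to a constant factor and the $1/n$ leakage of averaging (Theorem 2 and Corollary 2).
- **A threshold on coalition size.** For constant $\rho$, order $K$ malicious identities are sufficient for a universal attack, and they are also necessary (Theorem 3).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 presents the threat model and the attack. Section 5 presents the defenses, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1 Client Privacy Leakage in FL

Gradient inversion recovers training examples from updates [3], and it can be run by a client that sees only aggregates [2], [4]. Our subject is the step before inversion: how much of an individual update can be separated from the aggregate? Elkordy et al. [5] bound the information revealed by a sum. Lam et al. [6] separate repeated sums when participation varies. In our model, every benign client participates in every round. Yu et al. [7] characterize what exact distributed computations of medians and trimmed means reveal to passive adversaries and eavesdroppers.

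### 2.2 Byzantine Adversaries and Poisoning Attacks

Poisoning can strengthen inference attacks [8]. The closest precedent for our attack is due to Debenedetti et al. [9]. They insert near-duplicates of a target to trigger deduplication or Sybil filtering, which enables membership and attribute inference. The idea of turning a filter against a victim by imitation is theirs. Related attacks cause FL defenses to discard benign gradients [10], or imitate a benign client to bias training [11].

These privacy attacks exploit specified defenses. To our knowledge, no earlier result derives reconstruction from the robustness guarantee alone. Our proof combines an identity of the kind used in fingerprinting arguments [12] with random subset queries in the spirit of Dinur and Nissim [13]. The new step is to show that the server can be forced to answer noisy versions of such queries.

### 2.3 Defenses and Secure Computations

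Dimension-free robust estimation [14], [15] led to FL rules such as SMEA [16] and CAF [17]. The cost of combining robustness with differential privacy (DP) has been studied for untrusted servers [16], [17] and for trusted servers [18]. For a single release, robustness can even be converted into privacy [19]. We study a different quantity, namely the leakage caused by repeatedly probing the same benign updates.

A natural defense averages small groups before robust aggregation [11], [20]. Groups of size $K$ guarantee leakage of order $1/K$, whereas we show that the optimal dependence is $1/K^2$. Our rule borrows the split into high- and low-variance subspaces from [14] and covariance perturbation from [21]. It is motivated by the disappearance of weak spikes in random matrices [22].

## 3. Preliminaries

Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\lambda_j$ the $j$th largest eigenvalue. Logarithms are natural. Implied constants are absolute unless stated otherwise.

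### 3.1 Federated Learning

There are $n$ benign clients and $f$ malicious clients, with $N=n+f$. Updates lie in $\mathbb R^d$. Throughout,
$$n\ge4,\qquad 1\le f\le n/2,\qquad d\ge100n.$$
In round $t\in[T]$, the server receives $v_1,\dots,v_N$ and broadcasts
$$g_t=\Phi_t(v_1,\dots,v_N;\xi).$$
An *aggregation rule* is any such sequence of measurable maps. The *key* $\xi$ is secret randomness, independent of the data and shared by all rounds. It allows fresh, reused, or correlated noise. Rules are memoryless in the sense that $\Phi_t$ does not read the messages of earlier rounds. FedAvg outputs the mean $\bar v$ of all inputs.

### 3.2 Robust Aggregation Against Byzantine Clients

For $\mathcal H\subseteq[N]$, let $\bar v_{\mathcal H}$ be the mean of the corresponding inputs, and let
$$C_{\mathcal H}=\sum_{j\in\mathcal H}(v_j-\bar v_{\mathcal H})(v_j-\bar v_{\mathcal H})^\top,\qquad C=C_{[N]}.$$

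**Definition 1.** For $K\ge1$, a rule is *$K$-robust* if, for all rounds, keys, inputs, and sets $\mathcal H$ of size $n$,
$$\|\Phi_t(v_1,\dots,v_N;\xi)-\bar v_{\mathcal H}\|^2\le \frac{Kf}{n^2}\,\|C_{\mathcal H}\|.\tag{1}$$

This is the spectral criterion of Allouah et al. [16], with coefficient $\kappa=Kf/n$. Constant $K$ is the optimal order. By [17], the polynomial-time rule CAF satisfies the criterion with $\kappa=\frac{6f}{n}\big(1+\frac f{n-f}\big)^2$. It is therefore $24$-robust in our range. We denote its output by $R$.

## 4. Impact of Maliciously Curious Clients

### 4.1 Threat Model

**Attacker's Goal.** The attacker wants to reconstruct the private part of each benign update.

**Attacker's Capability.** The attacker controls $f$ identities, called Sybils. They may send arbitrary messages, chosen adaptively from earlier broadcasts.

**Attacker's Knowledge.** The attacker knows the population mean and a *profile* of each client. The profile models the predictable part of an update, such as the effect of a known label distribution. The attacker sees neither the benign messages nor the key.

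**Defender's Goal.** The server wants robustness and small leakage.

**Defender's Capability.** The server is trusted and may use any aggregation rule. It is not given the population mean or the profiles.

The model in [2] has one attacker and no profiles. Theorems 2 and 3 show that a universal attack needs both profiles and a coalition.

### 4.2 Quantifying Attack Impact

**Assumption 1.** Benign client $i\in[n]$ holds
$$x_i=\mu+\rho y_i+\sigma s_i,\qquad 0<\rho\le 1/\sqrt2,\quad \sigma=\sqrt{1-\rho^2}.$$
The population mean $\mu$, the profiles $y_i$, and the secrets $s_i$ are independent $\mathcal N(0,I_d)$ vectors.

**Assumption 2.** Client $i$ sends $x_i$ in each of the $T$ rounds. The $N$ participants are assigned to input positions uniformly at random, once for all rounds.

Assumption 2 idealizes a period in which the model changes little. Let $\bar x$ be the benign mean. The attacker's view $\mathcal V$ consists of $\mu$, the profiles, its own randomness, and the broadcasts. Define the *leakage*
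$$L=\frac1{nd}\sum_{i=1}^n\mathbb E\big\|\mathbb E[s_i\mid\mathcal V]\big\|^2.$$
The best reconstruction of the secrets has per-coordinate root mean square error $\sqrt{1-L}$.

Under FedAvg, every attack learns exactly the mean secret $\bar s$. Since $\mathbb E[s_i\mid\bar s]=\bar s$, **FedAvg has $L=1/n$ for every attack and every $T\ge1$.** Robust rules behave differently.

**Theorem 1.** *Suppose that Assumptions 1–2 hold, $K\ge1$, $f\ge250K/\rho^2$, and $T\ge2$. Against every $K$-robust rule, the attack of Section 4.3 achieves*
$$L\ \ge\ L_0:=c\,\frac{\rho^2}{K^2}\,\min\Big\{1,\frac Tn\Big\},$$
*where $c>0$ is an absolute constant. The same holds for any rule that, under this attack, merely satisfies*
$$\mathbb E\|g_t-\bar x\|^2\le 5Kfd/n^2\qquad\text{for all }t.\tag{2}$$

*Proof.* See Appendix A. ∎

The leakage also has consequences for exact identification and for DP.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

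*(a) Suppose that $L_0d\ge8$. Shuffle the secret of a uniformly random client into a list with $\lfloor e^{L_0d/8}\rfloor$ independent $\mathcal N(0,I_d)$ decoys. Given the client's index and the list, the attacker identifies the secret with probability at least $L_0/16$. Under FedAvg, no attack succeeds with probability above $6/(nL_0)$.*

*(b) Suppose that, for all fixed positions and Sybil messages, replacing one benign update changes the law of $(g_1,\dots,g_T)$ by at most $\varepsilon$ in KL divergence. This holds, for example, under user-level $\varepsilon$-zero-concentrated DP. Then $\varepsilon\ge L_0d/2$.*

*Proof.* See Appendix A. ∎

**Remark 1.** (Impact of the number of clients.) Fix $K$ and $\rho$, and take $T=n$. A constant number of Sybils then obtains constant leakage, however large $n$ is. With constant probability, they identify a client's secret among $e^{\Omega(d)}$ candidates. The proof gives $c=3\cdot10^{-6}$. We have not optimized this value, and the separation from FedAvg is asymptotic.

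**Remark 2.** (Impact of additive noise.) Suppose that benign clients add fresh $\mathcal N(0,\zeta^2I_d)$ noise in each round before a $K$-robust rule is applied. The Sybils can do the same, so the noise can be treated as part of the key. Splitting the error at the noisy benign mean gives (2) with
$$K'=2K(1+\zeta^2)+\frac{2\zeta^2n}{5f}.$$
Theorem 1 then applies with $K'$ in place of $K$. For $f=\Theta(n)$, noise comparable in size to the updates changes the bound by only a constant factor.

### 4.3 The Framing Attack

Set $r=\lceil250K/\rho^2\rceil$, $m=\lfloor f/r\rfloor$, and $J=\lfloor T/2\rfloor$. In each round $t$, the attacker does the following.

1. It draws a uniformly random set $S_t\subset[n]$ of $m$ targets.
2. For each $i\in S_t$, it has $r$ Sybils send $\mu+\rho y_i+\sigma s'$, each with a fresh $s'\sim\mathcal N(0,I_d)$.
3. It has each remaining Sybil send $\mu+\rho y'+\sigma s'$, with fresh standard Gaussian $y'$ and $s'$.

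Up to a common scale factor, the estimate of $s_i$ is
$$u_i=\frac nJ\sum_{\ell=1}^{J}\big(\mathbf 1\{i\in S_{2\ell}\}-\mathbf 1\{i\in S_{2\ell-1}\}\big)\,(g_{2\ell-1}-g_{2\ell}).\tag{3}$$

The intuition is as follows. A target and its Sybils pull the mean along their shared profile, so an accurate rule must give the group little influence. The members of the group are exchangeable, so the target loses its influence too. The rule must still follow $\mu$, so the other clients keep theirs. Equation (3) measures what disappears from the aggregate when client $i$ is framed.

## 5. Defenses Against Maliciously Curious Attacks

### 5.1 Masked Spectral Aggregation

The Sybils can create at most $f$ directions of excess variance. Our rule locates these directions with a noisy covariance matrix and corrects the mean only there. The noise is reused, so repetition cannot average it away.

Let $\tau=K/7$. For each $b\in\{2^j:j\in\mathbb Z\}$, the key contains an independent matrix $W_b=(A_b+A_b^\top)/\sqrt2$, where $A_b$ is a $d\times d$ standard Gaussian matrix. These matrices can be sampled when first needed. The rule has four steps.

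1. If $\lambda_{f+1}(C)=0$, output $R$. Otherwise, let $b$ be the largest power of two not exceeding $\lambda_{f+1}(C)$.
2. Set $E=\tau bW_b/\sqrt d$ if $\|W_b\|\le3\sqrt d$, and $E=0$ otherwise.
3. Let $V\in\mathbb R^{d\times f}$ hold orthonormal eigenvectors for the $f$ largest eigenvalues of $C+E$, chosen as a fixed function of that matrix.
4. Set $\eta=\sqrt b/n$. Round $V^\top(R-\bar v)/\eta$ to a nearest $q\in\mathbb Z^f$, and output $\bar v+\eta Vq$.

Each round needs one call to CAF and two eigendecompositions.

**Theorem 2.** *For $K\ge350$, masked spectral aggregation is $K$-robust. Under Assumptions 1–2, every adaptive attack on it satisfies*
$$L\le\frac1n+O\Big(\frac{\rho^2}{K^2}+\frac nd+\frac{fT}{nd}\Big).$$

*Proof.* See Appendix B. ∎

The rule does not use $\rho$, and its robustness holds even if the key is disclosed.

### 5.2 Small Coalitions

**Theorem 3.** *There is a deterministic polynomial-time rule that is $111f$-robust and, under Assumptions 1–2, limits every adaptive attack to*
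$$L\le\frac1n+O\Big(\frac1d+\frac{fT}{nd}\Big).$$

*Proof.* See Appendix B. ∎

Hence a coalition of size $f\le K/111$ cannot force substantial extra leakage from all $K$-robust rules in high dimension. For constant $\rho$, the coalition size in Theorem 1 is optimal up to a constant factor.

### 5.3 The Optimal Trade-off

Let $L^\star$ be the infimum, over $K$-robust rules, of the supremum of $L$ over attacks.

**Corollary 2.** *Suppose that Assumptions 1–2 hold, $K\ge350$, $d\ge n^2$, and $n\le T\le d/f$. If $f\ge250K/\rho^2$, then*
$$\frac1n+L^\star=\Theta\Big(\frac1n+\frac{\rho^2}{K^2}\Big).$$
*If $f/n$ is bounded below by a positive constant, this holds for every $K\ge350$, with implied constants depending on that bound. In that case, $L^\star=O(1/n)$ if and only if $K=\Omega(\rho\sqrt n)$.*

*Proof.* Both $n/d$ and $fT/(nd)$ are at most $1/n$, so the first claim follows from Theorems 1 and 2. If $f<250K/\rho^2$, then $\rho^2/K^2<1/f$. When $f=\Omega(n)$, Theorem 2 then makes both sides $\Theta(1/n)$. ∎

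## 6. Conclusion

Dimension-free robustness forces an aggregation rule to let attackers change the influence of benign clients. In the Gaussian model, the resulting leakage has order $\rho^2/K^2$ once it exceeds that of averaging. This establishes a form of the conjecture of Yue et al. for a whole class of defenses, and it identifies an order-optimal defense within that class.

The lower bound concerns repeated updates and memoryless rules. Some restriction on memory is necessary, since in this model a server could simply repeat its first output. The bound also gives no conclusion from a trace-based robustness guarantee alone, such as that of the coordinate-wise median. Open directions include servers with memory under drifting data, non-Gaussian updates, and attacks lasting far more than $d/f$ rounds.

## Appendix A. Proofs for the Attack

### A.1 Standard Tools

We use the following facts [23]. Let $G$ be a $k\times d$ standard Gaussian matrix with $k\le d$.

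- We have $\mathbb E\|G\|\le\sqrt k+\sqrt d$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|\le1$, so $\mathbb E\|G\|^2\le5d$.
- All $k$ singular values of $G$ lie within $\sqrt k+z$ of $\sqrt d$, except with probability at most $2e^{-z^2/2}$.
- The matrices of Section 5.1 satisfy $\mathbb P(\|W_b\|>3\sqrt d)\le2e^{-d/4}$.

A law is *$\vartheta$-strongly log-concave* if its density is proportional to $e^{-U}$ with $\nabla^2U\succeq\vartheta I$. By the Brascamp–Lieb inequality [24], its covariance is at most $I/\vartheta$.

**Lemma 1.** *Let $\nu$ be $\vartheta$-strongly log-concave.*

*(a) Tilting $\nu$ by $e^{\langle h,\cdot\rangle}$ moves its mean by at most $\|h\|/\vartheta$.*

*(b) For any law $\nu'$, the squared distance between the two means is at most $2\,\mathrm{KL}(\nu'\|\nu)/\vartheta$.*

*Proof.* Every tilt is $\vartheta$-strongly log-concave. Its covariance is the Hessian of the log moment generating function of $\nu$, which is therefore at most $I/\vartheta$. Integrating once gives (a). Integrating twice bounds the centered log moment generating function by $\|h\|^2/(2\vartheta)$. If $\delta$ is the difference of the means, the Donsker–Varadhan inequality gives $\langle h,\delta\rangle\le\mathrm{KL}(\nu'\|\nu)+\|h\|^2/(2\vartheta)$. Take $h=\vartheta\delta$. ∎

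### A.2 Proof of Theorem 1

Let $G$ have rows $x_i-\mu$. For the benign set $\mathcal H$, we have $C_{\mathcal H}\preceq G^\top G$. Hence (1) implies (2), and we use only (2) from now on.

Put $e_t=n(g_t-\bar x)$, $D=5Kf$, and $p=m/n$. The hypotheses give $500\le r\le f$ and $m\ge f/(2r)$. Consequently,
$$\mathbb E\|e_t\|^2\le Dd,\qquad \frac Dm\le10Kr,\qquad D\le\frac{\rho^2f^2}{50}\le\frac{n^2}{400},\qquad p\le\frac1{1000}.\tag{4}$$

**Step 1: Influences.** Fix a round and condition on $S_t=S$ throughout Steps 1 and 2. Every sender $j$, benign or not, submits a vector of the form
$$\mu+\rho y_{\pi(j)}+\sigma s_j,$$
where $\pi(j)$ labels its class. There are $m$ classes of size $r+1$, each consisting of a target and its Sybils. The other $N_1=N-m(r+1)>0$ senders form singleton classes. The vector $\mu$, the class profiles, and the $N$ vectors $s_j$ are independent standard Gaussians.

Define the *influence* of sender $j$ by
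$$w_j=\frac{\mathbb E\langle g_t,s_j\rangle}{\sigma d}.$$
Relabel the senders by a permutation that maps classes to classes. This preserves the joint law of the Gaussian vectors and the random positions, and it leaves the server's input unchanged. Thus $w_j$ has a common value $\alpha$ on the large classes and a common value $\beta$ on the singletons. Relabeling only the benign clients shows that $\alpha$, $\beta$, and $\mathbb E[\|e_t\|^2\mid S_t=S]$ do not depend on $S$. In particular, the first bound in (4) also holds conditionally.

For $i\in S$, consider the centered Gaussian vectors
$$\frac{y_i}{\rho}-\frac1\sigma\sum_{j:\,\pi(j)=i}s_j\qquad\text{and}\qquad \mu-\frac1\sigma\sum_{j}s_j.$$
Each has zero covariance with every submitted message. Each is therefore independent of the messages, the positions, and the key taken together, and hence of $g_t$. Taking inner products with $g_t$ gives
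$$(r+1)\alpha=\frac{\mathbb E\langle g_t,y_i\rangle}{\rho d},\qquad m(r+1)\alpha+N_1\beta=\frac{\mathbb E\langle g_t,\mu\rangle}{d}.\tag{5}$$

**Step 2: Framing reduces influence.** Substitute $g_t=\bar x+e_t/n$ in the first identity and average over $i\in S$. By Cauchy–Schwarz,
$$n(r+1)\alpha=1+\frac{\mathbb E\langle e_t,\sum_{i\in S}y_i\rangle}{m\rho d}\le1+\frac1\rho\sqrt{\frac Dm}.$$
Using (4) and the choice of $r$,
$$n\alpha\le\frac1r+\frac1\rho\sqrt{\frac{10K}r}\le0.202.$$
The second identity in (5) gives
$$N\alpha+N_1(\beta-\alpha)=1+\frac{\mathbb E\langle e_t,\mu\rangle}{nd}\ge1-\frac{\sqrt D}{n}\ge0.95.$$
Since $N_1\le N\le3n/2$, we obtain $N_1(\beta-\alpha)\ge0.647$, and so
$$n(\beta-\alpha)\ge2/5.\tag{6}$$

**Step 3: Signal.** Let $h_{t,i}=\mathbf 1\{i\in S_t\}-p$. This variable is centered and independent of $(\bar x,s_i)$. By (6),
$$\mathbb E\big[h_{t,i}\langle e_t,s_i\rangle\big]=n\sigma d\,p(1-p)(\alpha-\beta)\le-\tfrac25\,p(1-p)\sigma d.$$

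Let $\omega$ collect $\mu$, the benign profiles and secrets, the positions, and the key. The attack is nonadaptive and the rule is memoryless, so the pairs $(S_t,e_t)$ are independent across rounds given $\omega$. The estimator (3) equals
$$u_i=\frac1J\sum_{\ell=1}^J(h_{2\ell,i}-h_{2\ell-1,i})(e_{2\ell-1}-e_{2\ell}).$$
The cross terms have conditional mean zero, and therefore
$$\mathbb E[u_i\mid\omega]=-\frac1J\sum_{t=1}^{2J}\mathbb E[h_{t,i}e_t\mid\omega].\tag{7}$$
It follows that
$$\mathbb E\langle u_i,s_i\rangle\ge\tfrac45\,p(1-p)\sigma d\ge pd/2.\tag{8}$$

**Step 4: Noise.** Given $\omega$, the vector $(h_{t,i})_{i\in[n]}$ has covariance
$$p(1-p)\frac n{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\preceq pI,$$
because $p\ge1/n$. Bessel's inequality, applied to each coordinate of $e_t$, gives
$$\sum_i\big\|\mathbb E[h_{t,i}e_t\mid\omega]\big\|^2\le p\,\mathbb E[\|e_t\|^2\mid\omega].$$
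By (7) and convexity, $\sum_i\mathbb E\|\mathbb E[u_i\mid\omega]\|^2\le4pDd$.

Next, the $J$ summands of $u_i$ are conditionally independent. We have $\sum_i(h_{2\ell,i}-h_{2\ell-1,i})^2\le2m$ and $\mathbb E\|e_{2\ell-1}-e_{2\ell}\|^2\le4Dd$. The expected conditional variances thus sum to at most $8mDd/J$. Altogether,
$$\sum_i\mathbb E\|u_i\|^2\le4pDd\,(1+2n/J).\tag{9}$$

**Step 5: Conclusion.** Let $\iota$ be uniform on $[n]$ and independent of everything else. From (4), (8), and (9),
$$\frac{(\mathbb E\langle u_\iota,s_\iota\rangle)^2}{d\,\mathbb E\|u_\iota\|^2}\ge\frac{m}{16D(1+2n/J)}\ge\frac1{160Kr(1+2n/J)}\ge L_0.\tag{10}$$
The last step uses $r\le251K/\rho^2$ and $J\ge T/3$, with $c=3\cdot10^{-6}\le1/(160\cdot251\cdot7)$.

Each $u_i$ is a function of $\mathcal V$, so $\mathbb E\langle u_i,s_i\rangle=\mathbb E\langle u_i,\mathbb E[s_i\mid\mathcal V]\rangle$. By Cauchy–Schwarz, the left side of (10) is at most $L$. ∎

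### A.3 Proof of Corollary 1

(a) The attacker chooses the candidate with the largest inner product with $u_\iota$. Let $\theta=\langle u_\iota,s_\iota\rangle/\|u_\iota\|$, with $\theta=0$ if $u_\iota=0$. By (8), (10), and Cauchy–Schwarz, $\mathbb E\theta_+^2\ge L_0d$.

Put $p_0=\mathbb P(\theta\ge\sqrt{L_0d/2})$. We have $\theta^2\le\|s_\iota\|^2$, and $\|s_\iota\|^2$ has mean $d$ and variance $2d$. Hence
$$L_0d\le \frac{L_0d}2+dp_0+\sqrt{2dp_0}\le\frac{L_0d}2+2dp_0+\frac12,$$
which gives $p_0\ge L_0/8$. Given $s_\iota$ and $u_\iota\ne0$, the normalized decoy scores are standard Gaussians. The probability that any of them reaches $\sqrt{L_0d/2}$ is at most $e^{L_0d/8-L_0d/4}\le1/2$. This proves the lower bound.

Under FedAvg, given the list, the view carries at most
$$I(s_i;\bar s)=\frac d2\log\frac n{n-1}\le\frac{2d}{3n}$$
nats about the position of the true secret. Fano's inequality bounds the success probability by $(2d/(3n)+\log2)/(L_0d/8)\le6/(nL_0)$.

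(b) Condition on all underlying randomness except $s_i$ and the key. By convexity of KL divergence, the conditional mutual information between $s_i$ and the broadcasts is at most $\varepsilon$. The conditioning variables are independent of $s_i$, so $I(s_i;\mathcal V)\le\varepsilon$. Lemma 1(b) gives $\mathbb E\|\mathbb E[s_i\mid\mathcal V]\|^2\le2\varepsilon$. Averaging over $i$ yields $L_0d\le2\varepsilon$. ∎

## Appendix B. Proofs for the Defenses

### B.1 Separating the Mean

Let $k=n-1$, and fix a $k\times n$ matrix whose rows form an orthonormal basis of $\mathbf 1^\perp$. Apply it to the matrices with rows $x_i$, $y_i$, and $s_i$, and call the results $X$, $Y$, and $Z$. Each is a standard Gaussian matrix. For the benign set $\mathcal H$,
$$X=\rho Y+\sigma Z,\qquad C_{\mathcal H}=X^\top X.$$
The omitted component of the secrets is $\sqrt n\,\bar s$, whose expected squared norm is $d$. Therefore
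$$L\le\frac1n+\frac1{nd}\,\mathbb E\big\|\mathbb E[Z\mid\mathcal V]\big\|_F^2.\tag{11}$$

Let $\mathcal F_0$ be the $\sigma$-field generated by $\mu$, the profiles, $\bar s$, the positions, and the attacker's randomness. It determines $\bar x$ and is independent of $Z$.

Let $\mathcal E_0$ be the event that all eigenvalues of $XX^\top$ lie in $[d/2,2d]$. Since $d\ge100n$, the singular value bound with $z=0.19\sqrt d$ gives $\mathbb P(\mathcal E_0^c)\le2e^{-d/60}$.

The next lemma handles adaptivity in both defenses.

**Lemma 2.** *Let $\mathcal F$ be a $\sigma$-field. Suppose that, on an event $\mathcal G\in\mathcal F$, the law of $Z$ given $\mathcal F$ is $\frac14$-strongly log-concave. Let $M$ be a discrete random variable that takes at most $e^\Lambda$ values given $\mathcal F$. Let $\mathcal E\subseteq\mathcal G$ be an event determined by $(\mathcal F,M)$, with $\mathbb P(\mathcal E^c)\le8e^{-d/60}$. If $(\mathcal F,M)$ determines $\mathcal V$ on $\mathcal E$, then*
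$$\mathbb E\|\mathbb E[Z\mid\mathcal V]\|_F^2\le3\,\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbb E[Z\mid\mathcal F]\|_F^2\big]+24\Lambda+O(n).$$

*Proof.* Write $\hat Z=\mathbb E[Z\mid\mathcal V]$, $Z_1=\mathbb E[Z\mid\mathcal F]$, and $Z_2=\mathbb E[Z\mid\mathcal F,M]$. Since $\mathbf 1_{\mathcal E}\hat Z$ is determined by $(\mathcal F,M)$,
$$\mathbb E\|\hat Z\|_F^2=\mathbb E\langle\hat Z,Z\rangle=\mathbb E\langle\hat Z,\ \mathbf 1_{\mathcal E}Z_2+\mathbf 1_{\mathcal E^c}Z\rangle.$$
Cauchy–Schwarz and $\mathcal E\subseteq\mathcal G$ give
$$\mathbb E\|\hat Z\|_F^2\le3\,\mathbb E[\mathbf 1_{\mathcal G}\|Z_1\|_F^2]+3\,\mathbb E[\mathbf 1_{\mathcal G}\|Z_2-Z_1\|_F^2]+3\,\mathbb E[\mathbf 1_{\mathcal E^c}\|Z\|_F^2].$$
By Lemma 1(b), the second expectation is at most $8I(Z;M\mid\mathcal F)\le8\Lambda$. By Cauchy–Schwarz, the third is $O(nd\,e^{-d/120})=O(n)$. ∎

### B.2 Proof of Theorem 2

**Step 1: Robustness.** Fix arbitrary inputs and any set $\mathcal H$ of size $n$. Let $\mathcal B$ be its complement, and put $\delta=\bar v-\bar v_{\mathcal H}$. Then
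$$C=C_{\mathcal H}+C_{\mathcal B}+\frac{nN}f\,\delta\delta^\top.\tag{12}$$
The matrix $C-C_{\mathcal H}$ is positive semidefinite and has rank at most $f$. Weyl's inequalities give
$$\lambda_{f+1}(C_{\mathcal H})\le\lambda_{f+1}(C)\le\|C_{\mathcal H}\|.\tag{13}$$

If the rule outputs $R$, then (1) holds. Otherwise, $b\le\|C_{\mathcal H}\|$ and $\|E\|\le3\tau b$. Let $P=VV^\top$. Every unit vector $u$ with $Pu=0$ satisfies
$$u^\top Cu\le\lambda_{f+1}(C+E)+\|E\|\le\lambda_{f+1}(C)+2\|E\|\le(1+6\tau)\|C_{\mathcal H}\|.$$
Write $\Delta^2=f\|C_{\mathcal H}\|/n^2$. By (12), $\|(I-P)\delta\|^2\le(1+6\tau)\Delta^2$.

The component of the error orthogonal to the range of $P$ is $(I-P)\delta$. The component in that range is $P(R-\bar v_{\mathcal H})$ plus a rounding error of norm at most $\eta\sqrt f/2\le\Delta/2$. The squared error is therefore at most
$$\big[1+6\tau+(\sqrt{24}+\tfrac12)^2\big]\Delta^2\le(31+6\tau)\Delta^2\le K\Delta^2.$$

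**Step 2: Describing the view.** From now on, $\mathcal H$ is the benign set. Let $\mathcal D$ consist of the three powers of two in $(d/4,2d]$. Define
$$Q_b=X^\top X+\frac{\tau b}{\sqrt d}W_b\qquad(b\in\mathcal D),$$
and let $\mathcal F$ be generated by $\mathcal F_0$ and these three matrices. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and $\|W_b\|\le3\sqrt d$ for all $b\in\mathcal D$. Then $\mathbb P(\mathcal E^c)\le8e^{-d/60}$.

Since $f+1\le k$, inequality (13) shows that on $\mathcal E$ every round uses some $b\in\mathcal D$, whatever the Sybils send. In that case,
$$C+E=Q_b+(C-C_{\mathcal H}).$$
By (12), both $C-C_{\mathcal H}$ and $\bar v$ are determined by $\bar x$ and the Sybil messages. Thus $\mathcal F$, the Sybil messages, and $b$ determine $V$. Together with $q$, they determine the broadcast.

On $\mathcal E$, we also have $\|R-\bar x\|^2/\eta^2\le48fd/b\le192f$. Hence $q$ lies within $14.5\sqrt f$ of the point $V^\top(\bar x-\bar v)/\eta$, which is already determined. The unit cubes centered at the possible values of $q$ fit in a ball of radius $15\sqrt f$. That ball has volume at most $(15\sqrt{2\pi e})^f\le63^f$, which bounds the number of values.

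Let $M$ be the sequence of pairs $(b,q)$ over all rounds on $\mathcal E$, and a special symbol on $\mathcal E^c$. The Sybil messages are functions of $\mathcal F_0$ and the earlier broadcasts. By induction on the round, $(\mathcal F,M)$ determines $\mathcal V$ on $\mathcal E$, and $M$ has at most $1+(3\cdot63^f)^T$ possible values given $\mathcal F$. We may therefore take $\Lambda=O(fT)$.

**Step 3: The posterior is strongly log-concave.** Put
$$\gamma_b=\frac d{\tau^2b^2},\qquad \gamma=\sum_{b\in\mathcal D}\gamma_b\le\frac{21}{\tau^2d},\qquad Q=\sum_{b\in\mathcal D}\gamma_bQ_b.$$
The density of $W_b$ on symmetric matrices is proportional to $\exp(-\|W_b\|_F^2/4)$. By Bayes' rule, the law $\nu$ of $X$ given $\mathcal F$ has density proportional to $\exp\big(-U(X)+\rho\langle Y,X\rangle/\sigma^2\big)$, where
$$U(X)=\frac{\|X\|_F^2}{2\sigma^2}-\frac12\operatorname{tr}(XQX^\top)+\frac\gamma4\|X^\top X\|_F^2.$$

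Let $\mathcal G=\{\|Q\|\le22/\tau\}$, an event in $\mathcal F$. Since $\tau\ge50$, on $\mathcal E$ we have
$$\|Q\|\le2\gamma d+\sum_{b\in\mathcal D}3\tau b\,\gamma_b\le\frac{42}{\tau^2}+\frac{21}\tau\le\frac{22}\tau.$$
Thus $\mathcal E\subseteq\mathcal G$.

The function $\|X^\top X\|_F^2$ is convex, because it is the fourth power of the Schatten 4-norm. On $\mathcal G$, it follows that $\nabla^2U\succeq(1-22/\tau)I\succeq I/2$. Since $\sigma^2\ge1/2$, the conditional law of $Z=(X-\rho Y)/\sigma$ is $\frac14$-strongly log-concave. All hypotheses of Lemma 2 now hold.

**Step 4: The posterior mean is small.** Work on $\mathcal G$. The function $U$ is even, so the law proportional to $e^{-U}$ has mean zero. Lemma 1(a) gives
$$\|\mathbb E_\nu X\|_F\le\frac{2\rho}{\sigma^2}\|Y\|_F\le4\rho\|Y\|_F.$$
Integration by parts gives $\mathbb E_\nu\nabla U=\rho Y/\sigma^2$, where $\nabla U=X/\sigma^2-XQ+\gamma XX^\top X$. Rearranging,
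$$\frac1\sigma\,\mathbb E_\nu Z=(\mathbb E_\nu X)(Q-\gamma dI)-\gamma\,\mathbb E_\nu\big[(XX^\top-dI)X\big].$$
Since $\|Q-\gamma dI\|\le23/\tau$ and $\sigma\le1$,
$$\|\mathbb E_\nu Z\|_F\le\frac{92\rho}\tau\|Y\|_F+\gamma\,\mathbb E_\nu\|(XX^\top-dI)X\|_F.\tag{14}$$

Unconditionally, $A=XX^\top$ is a Wishart matrix, with the standard moments
$$\mathbb E\operatorname{tr}A=kd,\qquad \mathbb E\operatorname{tr}A^2=kd(k+d+1),$$
$$\mathbb E\operatorname{tr}A^3=kd(k^2+d^2+3kd+3k+3d+4).$$
With $k=n-1$, these give
$$\mathbb E\|(A-dI)X\|_F^2=\mathbb E\operatorname{tr}\big[(A-dI)^2A\big]=kd(nd+n^2+n+2)\le3n^2d^2.$$
Square (14), apply Jensen's inequality, and take expectations. This yields
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbb E[Z\mid\mathcal F]\|_F^2\big]=O\Big(\frac{\rho^2nd}{K^2}+\frac{n^2}{K^4}\Big).$$
Lemma 2 and (11) complete the proof. ∎

### B.3 Proof of Theorem 3

Find a smallest closed ball that is centered at an input and contains at least $n$ inputs, breaking ties by index. Let $\ell$ be its radius. Keep all inputs within $5\ell$ of its center, and output their mean.

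**Robustness.** Fix a set $\mathcal H$ of size $n$, and put $a=\|C_{\mathcal H}\|^{1/2}$. Its members lie within $a$ of $\bar v_{\mathcal H}$ and within $\sqrt2a$ of each other, so $\ell\le\sqrt2a$. The chosen ball contains at least $n-f\ge2$ members of $\mathcal H$. Every kept input is therefore within $6\ell+a\le9.5a$ of $\bar v_{\mathcal H}$.

At most $f$ inputs outside $\mathcal H$ are kept, and at most $f$ members of $\mathcal H$ are dropped. The deviations from $\bar v_{\mathcal H}$ sum to zero over $\mathcal H$. Hence their sum over the kept inputs has norm at most $9.5fa+fa$. At least $n$ inputs are kept, so the squared error is at most $111f^2a^2/n^2$. This is (1) with $K=111f$.

**Leakage.** On $\mathcal E_0$, all distances between distinct benign updates lie in $[\sqrt d,2\sqrt d]$. The chosen ball contains two benign updates, so $2\ell\ge\sqrt d$. Every benign update is then within $\ell+2\sqrt d\le5\ell$ of the center, and is kept.

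The broadcast is thus determined by $\bar x$, the Sybil messages, and the set of Sybils kept. Let $M$ record these sets on $\mathcal E_0$, and a special symbol otherwise. It has at most $1+2^{fT}$ values. Apply Lemma 2 with $\mathcal F=\mathcal F_0$, $\mathcal E=\mathcal E_0$, and $\mathcal G$ the whole space. Given $\mathcal F_0$, the matrix $Z$ is standard Gaussian, so the first term of the bound vanishes. Inequality (11) gives the claim. ∎
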